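\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mbB}{\mathbf{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf A Short Proof of the\\ Rough Stochastic Pontryagin Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lew's Pontryagin Maximum Principle (PMP) for rough
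differential equations driven by Gaussian rough paths of finite $q$-variation, $q<3$,
with deterministic controls in the drift and terminal equality constraints in
expectation. One $C^1$ estimate for the Euler scheme, of the type introduced by Davie
and Bailleul, provides the state, the adjoint vector, and integrable bounds for both.
An exact formula for the change in cost and Ekeland's variational principle then give
the multipliers. As in the original theorem, the drift and the running cost are
bounded, and the drift, costs and constraints have bounded Lipschitz gradients in the
state. The diffusion needs three bounded derivatives instead of four, and continuity
in the control replaces Lipschitz continuity.
\end{abstract}

\tableofcontents

\section{Introduction and main results}\label{sec:intro}

In the classical stochastic maximum principle \cite{Peng}, the adjoint vector solves a
backward stochastic differential equation. Lew \cite{Lew} showed that for deterministic
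controls it can instead be obtained, sample by sample, from a linear rough differential
equation (RDE). His theorem allows Gaussian noises that are not semimartingales, and it
leads to a shooting method.

The cost and the constraints are expectations over the noise, so the pathwise errors
made in varying the control must be integrable. In \cite{Lew} this requires a long
series of estimates for nonlinear and linear RDEs in controlled path norms, which are
then applied to needle variations. We show that a single estimate on compositions of
explicit maps of $\R^n$ is enough.

\textbf{Problem setting}. Let $T>0$, let $U\subseteq\R^m$ be any set, and let
$\U=L^\infty([0,T],U)$. Given a random rough path $\mbB$ and a random initial state
$x_0$, the optimal control problem is
\begin{equation}\label{OCP}\tag{\textbf{OCP}}
\begin{cases}
\min\limits_{u\in\U}
 &\E\big[\int_0^T f(t,x_t,u_t)\dd t+g(x_T)\big]\\[1mm]
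\text{subject to}
 &x_t=x_0+\int_0^t b(s,x_s,u_s)\dd s+\int_0^t\sigma(s,x_s)\dd\mbB_s,\quad t\in[0,T],\\[1mm]
 &\E[h(x_T)]=0\in\R^r.
\end{cases}
\end{equation}
Its Hamiltonian is $H(t,x,a,p,\fp_0)=p^\top b(t,x,a)+\fp_0f(t,x,a)$.

\textbf{Main contributions}. We give a new proof of the theorem below. Its hypotheses
are listed in Assumption \ref{as:pmp}. In brief, $b$ and $f$ are bounded, measurable in
time and continuous in the other variables; $b,f,g,h$ have bounded Lipschitz gradients
in $x$; $\sigma\in C_b^3$; $x_0$ is integrable; and $\mbB$ is a geometric $q$-rough
path, $2\le q<3$, whose number of greedy intervals has all exponential moments. The
Gaussian rough paths of \cite{Lew} have this property.

\begin{theorem}[Rough stochastic PMP]\label{thm:pmp}
Under Assumption \ref{as:pmp}, let $(x,u)$ be optimal for \eqref{OCP}. There are a
nonzero vector $(\fp_0,\dots,\fp_r)\in\{-1,0\}\times\R^r$ and a process $p$, belonging
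to $L^\ell(\Omega,C([0,T],\R^n))$ for every $\ell<\infty$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Adjoint equation}: almost surely, $p$ is a controlled path with Gubinelli
derivative $-\nabla_x\sigma(\cdot,x)^\top p$, and for all $t\in[0,T]$,
\begin{equation}\label{eq:adjoint}
p_t=p_0-\int_0^t\nabla_xH(s,x_s,u_s,p_s,\fp_0)\dd s
-\int_0^t\nabla_x\sigma(s,x_s)^\top p_s\,\dd\mbB_s .
\end{equation}
\item \textbf{Transversality condition}: almost surely,
\begin{equation}\label{eq:transversality}
p_T=\fp_0\nabla g(x_T)+\sum_{i=1}^r\fp_i\nabla h_i(x_T).
\end{equation}
\item \textbf{Maximality condition}: for almost every $t\in[0,T]$,
\begin{equation}\label{eq:maximality}
u_t\in\mathop{\arg\max}_{a\in U}\ \E[H(t,x_t,a,p_t,\fp_0)].
\end{equation}
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1.1]{Lew}, which assumes in addition that $\mbB$ is Gaussian,
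$\sigma\in C_b^4$, $b$ and $f$ are Lipschitz in the control, and $x_0\in L^\ell$ for some
$\ell\ge2$.

We quote three published results: the construction of the rough integral, the lift and
tail estimate for Gaussian processes, and Ekeland's principle. The first two are also
quoted in \cite{Lew}, and the second only serves to check our hypothesis on $\mbB$. No
lemma of \cite{Lew} is used, nor any theorem on the existence, stability or
differentiability of solutions to RDEs. The following parts of the original proof are no
longer needed: the fixed point and stability estimates for controlled paths, the separate
theory of linear RDEs, the rough Gr\"onwall lemma, the induction over needles placed at
Lebesgue points, Brouwer's theorem, time reversal, and the rough It\^o formula.

\textbf{Connections to earlier work}. We know of no earlier proof of the result other
than \cite{Lew}. The rough maximum principles in \cite{DFG,ACHT,HZ,FHTZ} optimize for a
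fixed realization of the rough signal, so integrability with respect to that signal does
not enter. Our tools are known, and our contribution is the short route to Theorem
\ref{thm:pmp} obtained by combining them.
\begin{itemize}
\item \textit{Euler schemes}. The scheme and the induction in Lemma \ref{lem:many} are due
to Davie \cite{Davie}. Running the induction in the $C^1$ norm is Bailleul's method of
approximate flows \cite{Bailleul}; see also \cite{BL}. Differentiability of RDE flows is
treated in \cite[Chapter 11]{FV} and \cite{CL}. We need a version with a measurable
control and integrable constants, which we prove in full.
\item \textit{Greedy partitions}. Multiplying local Jacobian bounds along a greedy
partition is the idea of Cass, Litterer and Lyons \cite{CLL}, refined in \cite{FR} and
brought to this problem in \cite{Lew}.
\item \textit{Exact increments}. Lemma \ref{lem:increment} is a rough form of the
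Alekseev--Gr\"obner formula \cite{Alekseev}. For its use in deterministic and ensemble
control, see \cite{PS,CPSA}.
\item \textit{Multipliers}. Lemma \ref{lem:multiplier} follows the penalization argument of
Ekeland \cite{Ekeland} and Clarke \cite{Clarke}; see also \cite{LY}.
\end{itemize}

\textbf{Sketch of proof and paper outline}.
\begin{itemize}
\item Section \ref{sec:prelim} fixes notation and states the three quoted results.
\item Section \ref{sec:rde} shows that, on an interval where the noise is small, any
composition of Euler steps is $C^1$-close to a single step. Telescoping sums then give a
$C^1$ flow whose Jacobian is H\"older continuous in the state and the control, with a
constant that has all moments.
\item Section \ref{sec:pmp} takes as adjoint the gradient of the terminal cost composed with
this flow. The rough terms of an Euler step do not depend on the control, so they cancel
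when two controls are compared, and the change in cost is an ordinary integral. We take
expectations and apply Ekeland's principle.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm and Jacobians the operator norm. The symbol $\nabla$
denotes the Jacobian in the state variable. Gradients of scalar functions are thus rows,
except in Theorem \ref{thm:pmp}, where they are columns. For a $C^1$ map $G$ on $\R^n$ we set
\[
\|G\|=\|G\|_\infty+\|\nabla G\|_\infty .
\]
The chain rule gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\|Q\circ G\|&\le\max(1,\|\nabla G\|_\infty)\,\|Q\|,\\
\|Q\circ G-Q\circ\tilde G\|
&\le\big(\|\nabla Q\|_\infty+\Lip(\nabla Q)\|\nabla\tilde G\|_\infty\big)\,\|G-\tilde G\|.
\end{aligned}
\end{equation}
We write $Y_{s,t}=Y_t-Y_s$ for the increments of a path. Repeated noise indices
$i,j\in\{1,\dots,d\}$ are summed. Constants $C$, and those implied by $O(\cdot)$, depend only
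on $q$, $T$, the dimensions and the bounds on the coefficients. In particular they do not
depend on the sample or the control. Constants implied by $O_\omega(\cdot)$ may depend on
the sample.

\subsection{Rough paths and rough integration}

Fix $q\in[2,3)$, and set
\[
\theta=3/q>1,\qquad\beta=1-1/\theta\in(0,1).
\]
Note that $1+1/q\ge\theta$. A \emph{control function} is a continuous map $w\ge0$ on
$\{0\le s\le t\le T\}$ such that $w(s,\tau)+w(\tau,t)\le w(s,t)$. For partitions $\pi$ of a
subinterval of $[0,T]$,
\begin{equation}\label{eq:sum}
\sum_{[s,t]\in\pi}w(s,t)^\theta\le w(0,T)\max_{[s,t]\in\pi}w(s,t)^{\theta-1}\longrightarrow0
\qquad\text{as the mesh }|\pi|\to0 .
\end{equation}

A \emph{geometric $q$-rough path} $\mbB=(B,\bB)$ consists of a continuous path $B$ in $\R^d$
and a continuous two-parameter map $\bB$ in $\R^{d\times d}$ such that, for $s\le\tau\le t$,
\begin{equation}\label{eq:chen}
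\bB^{ij}_{s,t}=\bB^{ij}_{s,\tau}+\bB^{ij}_{\tau,t}+B^i_{s,\tau}B^j_{\tau,t},
\qquad
\bB^{ij}_{s,t}+\bB^{ji}_{s,t}=B^i_{s,t}B^j_{s,t},
\end{equation}
and such that
\[
w_\mbB(s,t)=\sup_\pi\sum_{[s',t']\in\pi}|B_{s',t'}|^q+\sup_\pi\sum_{[s',t']\in\pi}|\bB_{s',t'}|^{q/2}
\]
is finite, the suprema being over partitions of $[s,t]$. Then $w_\mbB$ is a control function.
From now on,
\[
w(s,t)=(t-s)+w_\mbB(s,t),
\]
and $w$ without arguments means $w(s,t)$.

A continuous path $Y$ is \emph{controlled}, with Gubinelli derivative $Y'=(Y'_i)$, if $Y'$ is
continuous with finite $q$-variation and the remainder $R^Y_{s,t}=Y_{s,t}-Y'_{i,s}B^i_{s,t}$
has finite $q/2$-variation. Products of controlled paths are controlled, with derivative given
by the Leibniz rule, because $R^{YZ}_{s,t}=Y_sR^Z_{s,t}+R^Y_{s,t}Z_s+Y_{s,t}Z_{s,t}$. For
$G\in C_b^2$, the path $G(t,Y_t)$ is controlled with derivative $\nabla G(t,Y_t)Y'_t$, because
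Taylor's formula bounds its remainder by a multiple of $|R^Y_{s,t}|+|Y_{s,t}|^2+(t-s)$.

\begin{proposition}[Rough integral; \cite{Gubinelli}, {\cite[Proposition 2.6]{FZ}}]\label{prop:integral}
Let $Y_1,\dots,Y_d$ be controlled, and let $Y'_{ij}$ be the $i$-th component of the derivative
of $Y_j$. Set $\Xi_{s,t}=Y_{j,s}B^j_{s,t}+Y'_{ij,s}\bB^{ij}_{s,t}$. Then the limit
$\int_s^tY\dd\mbB=\lim_{|\pi|\to0}\sum_{[s',t']\in\pi}\Xi_{s',t'}$ over partitions of $[s,t]$
exists, and $|\int_s^tY\dd\mbB-\Xi_{s,t}|\le\tilde w(s,t)^\theta$ for some control function
$\tilde w\ge w$.
\end{proposition}

We use two elementary facts to pass from local expansions to integral equations. First, a
bounded two-parameter map that is $O_\omega(w^{k/q})$ on all short intervals has finite
$q/k$-variation ($k=1,2$), by superadditivity of $w$. Second, by \eqref{eq:sum},
\begin{equation}\label{eq:identify}
Z_{s,t}=\Xi_{s,t}+O_\omega(w^\theta)\ \text{ on all short intervals}
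\quad\Longrightarrow\quad Z_t=Z_0+\int_0^tY\dd\mbB .
\end{equation}

\subsection{The greedy partition and Gaussian rough paths}

For $\alpha>0$, set $\tau_0=0$ and
$\tau_{k+1}=\inf\{t>\tau_k:w_\mbB(\tau_k,t)\ge\alpha\}\wedge T$, and let
$N_\alpha=\max\{k:\tau_k<T\}$. These times cut $[0,T]$ into $N_\alpha+1$ intervals on which
$w_\mbB\le\alpha$.

\begin{assumption}[Driving signal]\label{as:noise}
$\mbB$ is a random geometric $q$-rough path on $(\Omega,\mathcal F,\Prob)$, with $q\in[2,3)$,
and $\E[\exp(DN_\alpha)]<\infty$ for all $\alpha,D>0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 15.33]{FV}}; \cite{CLL}, {\cite[Corollary 2 and Remark 2]{FR}}]\label{thm:gauss}
Let $\rho\in[1,\frac32)$ and $q\in(2\rho,3)$. Let $B$ be a continuous centered Gaussian process
in $\R^d$ with independent components. Suppose that, for each component $B^i$, the sums
$\sum_{[s,t]\in\pi}\sum_{[s',t']\in\pi'}|\E[B^i_{s,t}B^i_{s',t'}]|^\rho$ are bounded over all
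partitions $\pi,\pi'$ of $[0,T]$. Then $B$ has a natural lift to a random geometric $q$-rough
path, and for each $\alpha>0$ there is $c>0$ such that
$\Prob(N_\alpha>k)\le\exp(-ck^{2/\rho})$ for all large $k$.
\end{theorem}

Since $2/\rho>1$, these lifts satisfy Assumption \ref{as:noise}. The mixed
$(1,\rho)$-variation condition used in \cite{Lew} implies the covariance condition above, as
$\sum|c_k|^\rho\le(\sum|c_k|)^\rho$.

\subsection{Ekeland's variational principle}

\begin{theorem}[{\cite[Theorem 1.1]{Ekeland}}]\label{thm:ekeland}
Let $(\mathcal V,\mu)$ be a complete metric space, let $\Psi:\mathcal V\to[0,\infty)$ be
continuous, and let $\Psi(u)\le\varepsilon^2$ with $\varepsilon>0$. Then some
$u^\varepsilon\in\mathcal V$ satisfies $\mu(u^\varepsilon,u)\le\varepsilon$ and
$\Psi(v)\ge\Psi(u^\varepsilon)-\varepsilon\mu(v,u^\varepsilon)$ for all $v\in\mathcal V$.
\end{theorem}

On $\U$ we use the metric
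\[
\mu(v,\tilde v)=\operatorname{Leb}\{t\in[0,T]:v_t\ne\tilde v_t\}.
\]
For every $c$, the set of controls with $|v_t|\le c$ almost everywhere is complete for $\mu$,
even if $U$ is not closed. Indeed, a Cauchy sequence has a subsequence with
$\sum_k\mu(v^k,v^{k+1})<\infty$. By the Borel--Cantelli lemma, $v^k_t$ is eventually constant
in $k$ for almost every $t$, and its eventual value defines the limit.

\section{Rough differential equations and flow estimates}\label{sec:rde}

For $v\in\U$ we study the equation
\begin{equation}\label{eq:rde}
x_t=x_0+\int_0^tb(s,x_s,v_s)\dd s+\int_0^t\sigma(s,x_s)\dd\mbB_s,\qquad t\in[0,T].
\end{equation}
As in \cite{Lew}, a solution is a controlled path $x$ with derivative $\sigma(\cdot,x)$ that
satisfies \eqref{eq:rde}. Assumption \ref{as:noise} and the next assumption are in force
throughout. We fix a sample of $\mbB$ until expectations are taken.

\begin{assumption}[Coefficients]\label{as:coeff}
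The map $b:[0,T]\times\R^n\times U\to\R^n$ is measurable in $t$. For almost every $t$, it is
continuous in $(x,a)$ and $C^1$ in $x$, with $\|b(t,\cdot,a)\|+\Lip(\nabla b(t,\cdot,a))\le C$
for all $a\in U$. The diffusion satisfies $\sigma\in C_b^3([0,T]\times\R^n,\R^{n\times d})$.
\end{assumption}

Setting $b=0$ on the exceptional null set of times, we may assume that these properties hold
for every $t$. We write $\sigma_j$ for the columns of $\sigma$, and
$\sigma_{ij}=(\nabla\sigma_j)\sigma_i$.

\subsection{Euler maps}

The Euler step over $[s,t]$ is the $C^1$ map
\begin{equation}\label{eq:euler}
\psi^v_{s,t}(x)=x+\int_s^tb(\tau,x,v_\tau)\dd\tau+\sigma_j(s,x)B^j_{s,t}+\sigma_{ij}(s,x)\bB^{ij}_{s,t}.
\end{equation}
For $\pi=\{t_0<\dots<t_k\}$ let
$\psi^v_\pi=\psi^v_{t_{k-1},t_k}\circ\dots\circ\psi^v_{t_0,t_1}$, which is the identity if
$k=0$. We omit $v$ when it is fixed. The control appears only in the integral, so
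\begin{equation}\label{eq:euler-control}
\|\psi^v_{s,t}-\psi^{\tilde v}_{s,t}\|\le C\operatorname{Leb}\{\tau\in[s,t]:v_\tau\ne\tilde v_\tau\}.
\end{equation}

\begin{lemma}[Two steps]\label{lem:two}
If $s\le\tau\le t$ and $w=w(s,t)\le1$, then
\[
\|\psi_{s,t}-\id\|+\Lip(\nabla\psi_{s,t})\le Cw^{1/q},
\qquad
\|\psi_{\tau,t}\circ\psi_{s,\tau}-\psi_{s,t}\|\le Cw^\theta .
\]
\end{lemma}

\begin{proof}
On subintervals of $[s,t]$, the increments of $B$ are at most $w^{1/q}$, while $\bB$ and the
time increments are at most $w^{2/q}$. As functions of $x$, the maps $b$, $\sigma_j$,
$\nabla\sigma_j$ and $\sigma_{ij}$ are bounded with bounded Lipschitz derivatives. This gives
the first bound. With $G=\psi_{s,\tau}=\id+e$, it also gives $\|e\|\le Cw^{1/q}$ and
$\|e-\sigma_i(s,\cdot)B^i_{s,\tau}\|\le Cw^{2/q}$. By the first identity in \eqref{eq:chen},
\begin{align*}
\psi_{\tau,t}\circ G-\psi_{s,t}
={}&\int_\tau^t\big[b(\xi,G,v_\xi)-b(\xi,\cdot,v_\xi)\big]\dd\xi
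+\big[\sigma_{ij}(\tau,G)-\sigma_{ij}(s,\cdot)\big]\bB^{ij}_{\tau,t}\\
&+\big[\sigma_j(\tau,G)-\sigma_j(s,\cdot)-\sigma_{ij}(s,\cdot)B^i_{s,\tau}\big]B^j_{\tau,t}.
\end{align*}
We estimate the brackets in the norm $\|\cdot\|$. Replacing $\tau$ by $s$ in
$\sigma_{ij}(\tau,G)$ and $\sigma_j(\tau,G)$ changes them by $O(w)$. The first two brackets are
then $O(w^{1/q})$, by \eqref{eq:chain} with $\tilde G=\id$. The third becomes
\[
\int_0^1\big[\nabla\sigma_j(s,\id+\lambda e)-\nabla\sigma_j(s,\cdot)\big]e\,\dd\lambda
+\nabla\sigma_j(s,\cdot)\big(e-\sigma_i(s,\cdot)B^i_{s,\tau}\big),
\]
which is $O(w^{2/q})$ by \eqref{eq:chain} and the product rule. Each of the three terms is
therefore $O(w^{3/q})$.
\end{proof}

The next lemma is the estimate on which the rest of the proof depends.

\begin{lemma}[Any number of steps]\label{lem:many}
There are deterministic constants $\delta\in(0,1]$ and $L$, independent of the control, such
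that for every partition $\pi$ of an interval $[s,t]$ with $w=w(s,t)\le\delta$,
\begin{equation}\label{eq:many}
\|\psi_\pi-\psi_{s,t}\|\le Lw^\theta,\qquad\|\nabla\psi_\pi\|_\infty\le2 .
\end{equation}
\end{lemma}

\begin{proof}
For a partition $\pi$ of $[s,t]$ let $R(\pi)=\|\psi_\pi-\psi_{s,t}\|$. If a point $\tau\in\pi$
splits $\pi$ into $\pi_1$ and $\pi_2$, then
\[
\psi_\pi-\psi_{s,t}
=(\psi_{\pi_2}-\psi_{\tau,t})\circ\psi_{\pi_1}
+(\psi_{\tau,t}\circ\psi_{\pi_1}-\psi_{\tau,t}\circ\psi_{s,\tau})
+(\psi_{\tau,t}\circ\psi_{s,\tau}-\psi_{s,t}).
\]
By \eqref{eq:chain} and Lemma \ref{lem:two}, there is a constant $C_1$ such that, for $w\le1$,
we have $\|\nabla\psi_\pi\|_\infty\le1+C_1w^{1/q}+R(\pi)$ and
\begin{equation}\label{eq:join}
R(\pi)\le\big(1+C_1w^{1/q}+R(\pi_1)\big)\big(R(\pi_1)+R(\pi_2)\big)+C_1w^\theta .
\end{equation}
Choose $\gamma\in(1,2)$ with $\kappa:=\gamma^22^{1-\theta}<1$. Set $L=3C_1/(1-\kappa)$, and
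choose $\delta\le1$ with $1+C_1\delta^{1/q}+L\delta^\theta\le\gamma$. The second bound in
\eqref{eq:many} then follows from the first.

We prove the first by induction on the number of steps. For one step, $R(\pi)=0$. Otherwise let
$t_l$ be the last point of $\pi$ with $w(s,t_l)\le w/2$. Then $t_l<t$, and $w(t_{l+1},t)\le w/2$
by superadditivity. The restrictions $\pi_-$ and $\pi_+$ of $\pi$ to $[s,t_l]$ and
$[t_{l+1},t]$ have fewer steps than $\pi$, possibly none, so $R(\pi_\pm)\le L(w/2)^\theta$.
Use \eqref{eq:join} to join the single step $[t_l,t_{l+1}]$ to $\pi_+$, and again to join
$\pi_-$ to the result. The first factor is at most $\gamma$ both times, so
\[
R(\pi)\le\gamma\big(R(\pi_-)+\gamma R(\pi_+)+C_1w^\theta\big)+C_1w^\theta
\le(\kappa L+3C_1)w^\theta=Lw^\theta.\qedhere
\]
\end{proof}

Call a partition \emph{fine} if $w\le\delta$ on each of its steps. Every partition with
sufficiently small mesh is fine. Adding the multiples of $\delta/2$ to the greedy times for
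$\alpha=\delta/2$ gives a fine partition $\pi_*$ of $[0,T]$ with at most $M$ steps, where
\[
M=N_{\delta/2}+1+\lceil2T/\delta\rceil,\qquad\text{and we set}\quad\Lambda=4^M .
\]
By Assumption \ref{as:noise}, \emph{$\Lambda$ has finite moments of all orders}.

Let $\pi$ be a fine partition of any subinterval of $[0,T]$. Fewer than $M$ of its steps
contain a point of $\pi_*$ in their interior. The others form at most $M$ consecutive runs, each
inside one step of $\pi_*$. Applying Lemma \ref{lem:many} to these at most $2M$ blocks gives
\begin{equation}\label{eq:global}
\|\nabla\psi^v_\pi\|_\infty\le\Lambda\qquad\text{for all fine $\pi$ and all $v\in\U$.}
\end{equation}

\subsection{The flow and its dependence on the control}

We use two telescoping sums. Let $G_1,\dots,G_k$ be $C^1$ maps of $\R^n$ such that every
composition of consecutive ones is $\Lambda$-Lipschitz, and let $G=G_k\circ\dots\circ G_1$. For
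any points $x,y_0,\dots,y_k$,
\begin{equation}\label{eq:tel0}
|G(x)-y_k|\le\Lambda\Big(|x-y_0|+\sum_{l=1}^k|G_l(y_{l-1})-y_l|\Big),
\end{equation}
as one sees by comparing the points $G_k\circ\dots\circ G_{l+1}(y_l)$ for successive $l$. Let
$\tilde G_1,\dots,\tilde G_k$ be a second such family, and let $z_l=G_l(z_{l-1})$ and
$\tilde z_l=\tilde G_l(\tilde z_{l-1})$ be orbits of the two families. Replacing the factors of
the product of Jacobians one at a time gives
\begin{equation}\label{eq:tel1}
|\nabla G(z_0)-\nabla\tilde G(\tilde z_0)|
\le\Lambda^2\sum_{l=1}^k|\nabla G_l(z_{l-1})-\nabla\tilde G_l(\tilde z_{l-1})| .
\end{equation}

\begin{proposition}[The flow]\label{prop:flow}
As the mesh of a partition $\pi$ of $[s,t]$ tends to zero, $\psi^v_\pi$ converges uniformly to a
$C^1$ map $\varphi^v_{s,t}$. These maps satisfy
$\varphi^v_{\tau,t}\circ\varphi^v_{s,\tau}=\varphi^v_{s,t}$ and
$\|\nabla\varphi^v_{s,t}\|_\infty\le\Lambda$, and
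\begin{equation}\label{eq:local}
\|\varphi^v_{s,t}-\psi^v_{s,t}\|\le Lw^\theta\qquad\text{if }w=w(s,t)\le\delta .
\end{equation}
Moreover, for $x,y\in\R^n$, $v,\tilde v\in\U$ and $\eta=|x-y|+\mu(v,\tilde v)$,
\begin{equation}\label{eq:stable}
|\varphi^v_{s,t}(x)-\varphi^{\tilde v}_{s,t}(y)|\le C\Lambda\eta,
\qquad
|\nabla\varphi^v_{s,t}(x)-\nabla\varphi^{\tilde v}_{s,t}(y)|\le C\Lambda^4\eta^\beta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi_0=\{t_0<\dots<t_k\}$ be a fine partition of $[s,t]$, let
$S(\pi_0)=\sum_lw(t_{l-1},t_l)^\theta$, and let $\pi,\tilde\pi$ refine $\pi_0$. Let $G_l$ and
$\tilde G_l$ be the parts of the compositions $\psi^v_\pi$ and $\psi^{\tilde v}_{\tilde\pi}$
over $[t_{l-1},t_l]$. By Lemma \ref{lem:many}, each is within $Lw(t_{l-1},t_l)^\theta$ of a
single Euler step in the norm $\|\cdot\|$. Single steps are compared by
\eqref{eq:euler-control}, and their Jacobians are $C$-Lipschitz. By \eqref{eq:global} we may
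apply \eqref{eq:tel0} and \eqref{eq:tel1}. With $z_0=x$ and $\tilde z_0=y$, they give
\begin{align}
|\psi^v_\pi(x)-\psi^{\tilde v}_{\tilde\pi}(y)|&\le C\Lambda\big(S(\pi_0)+\eta\big),\label{eq:c0}\\
|\nabla\psi^v_\pi(x)-\nabla\psi^{\tilde v}_{\tilde\pi}(y)|
&\le C\Lambda^2\Big(S(\pi_0)+\eta+\sum_{l=0}^{k-1}|z_l-\tilde z_l|\Big).\label{eq:c1}
\end{align}

\textit{1) Convergence}. Take $x=y$ and $v=\tilde v$. By \eqref{eq:c0} with $\tilde\pi=\pi_0$,
refining $\pi_0$ changes $\psi_{\pi_0}$ by at most $C\Lambda S(\pi_0)$. Comparing two partitions
with their common refinement and using \eqref{eq:sum}, we obtain uniform convergence. The flow
property follows by using partitions that contain $\tau$.

Now let $\pi,\tilde\pi$ run through a nested sequence of partitions with mesh tending to zero,
and fix a fine $\pi_0$ in this sequence. Both $z_l$ and $\tilde z_l$ converge to
$\varphi_{s,t_l}(x)$, uniformly in $x$. Hence \eqref{eq:c1} gives
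$\limsup\|\nabla\psi_\pi-\nabla\psi_{\tilde\pi}\|_\infty\le C\Lambda^2S(\pi_0)$. Since
$S(\pi_0)$ can be made arbitrarily small, the Jacobians converge uniformly along every such
sequence. Thus $\varphi_{s,t}$ is $C^1$, and \eqref{eq:many} and \eqref{eq:global} pass to the
limit.

\textit{2) Stability}. The first bound in \eqref{eq:stable} is the limit of \eqref{eq:c0}. The
second is clear if $\eta=0$ or $\eta>1$, so let $0<\eta\le1$ and
$\nu=\lceil\eta^{-1/\theta}\rceil$. By continuity and superadditivity of $w$, each step of
$\pi_*$ can be cut into at most $\nu$ intervals on which $w\le\delta/\nu$. Restricting to
$[s,t]$ gives a partition $\pi_0$ with $k\le M\nu$ and $S(\pi_0)\le M\nu^{1-\theta}$. Pass to
the limit in \eqref{eq:c1} along nested refinements of $\pi_0$. By the first bound, the limit of
each $|z_l-\tilde z_l|$ is at most $C\Lambda\eta$. As $M\le\Lambda$,
\[
|\nabla\varphi^v_{s,t}(x)-\nabla\varphi^{\tilde v}_{s,t}(y)|
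\le C\Lambda^4(\nu^{1-\theta}+\nu\eta)\le3C\Lambda^4\eta^\beta.\qedhere
\]
\end{proof}

The map $\varphi^v_{s,t}(x)$ is a limit of Euler schemes along deterministic partitions, and its
Jacobian is a limit of difference quotients. Both are therefore measurable in $(\omega,x)$.

\begin{corollary}[Solutions]\label{cor:solution}
The path $x^v_t=\varphi^v_{0,t}(x_0)$ is the unique solution to \eqref{eq:rde}, and
$\sup_t|x^v_t-x_0|\le CM$. In particular, $x^v\in L^\ell(\Omega,C([0,T],\R^n))$ if
$x_0\in L^\ell$, $1\le\ell<\infty$.
\end{corollary}

\begin{proof}
Write $x=x^v$ and let $w(s,t)\le\delta$. By \eqref{eq:local},
$x_t=\psi_{s,t}(x_s)+O(w^\theta)$. Thus $x_{s,t}=O(w^{1/q})$, and summing along $\pi_*$ gives the
bound $CM$. Replacing $x_s$ by $x_\tau$ in the drift costs $O(w^{1+1/q})$, so
\[
x_{s,t}=\int_s^tb(\tau,x_\tau,v_\tau)\dd\tau+\sigma_j(s,x_s)B^j_{s,t}
+\sigma_{ij}(s,x_s)\bB^{ij}_{s,t}+O(w^\theta).
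\]
Hence $x$ is controlled with derivative $\sigma(\cdot,x)$, and \eqref{eq:identify} gives
\eqref{eq:rde}. Conversely, Proposition \ref{prop:integral} shows that any solution $y$ satisfies
$y_t=\psi_{s,t}(y_s)+O_\omega(\tilde w(s,t)^\theta)$ on short intervals, for some control
function $\tilde w$. By \eqref{eq:tel0} and \eqref{eq:sum}, $\psi_\pi(x_0)\to y_t$ along
partitions of $[0,t]$ with vanishing mesh. So $y=x$.
\end{proof}

\section{The Pontryagin Maximum Principle}\label{sec:pmp}

\subsection{The adjoint process and an exact increment formula}\label{sec:increment}

Let $\Phi$ be a vector-valued $C^1$ map on $\R^n$ with bounded Lipschitz Jacobian. Set
\[
W^v_t=\Phi\circ\varphi^v_{t,T},\qquad\text{so that}\qquad W^v_s=W^v_t\circ\varphi^v_{s,t}.
\]
Proposition \ref{prop:flow} and the chain rule give, with $\eta=|x-y|+\mu(v,\tilde v)$,
\begin{equation}\label{eq:W}
\|\nabla W^v_t\|_\infty\le C\Lambda,
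\qquad
|\nabla W^v_t(x)-\nabla W^{\tilde v}_t(y)|\le C\Lambda^4\eta^\beta .
\end{equation}
(For $\eta>1$ the second bound follows from the first.) We also have
$\nabla W^v_s=(\nabla W^v_t\circ\varphi^v_{s,t})\nabla\varphi^v_{s,t}$, and
$\|\varphi^v_{s,t}-\id\|\le Cw^{1/q}$ on short intervals. With \eqref{eq:W}, this shows that
$(t,x)\mapsto\nabla W^v_t(x)$ is uniformly continuous.

Fix $u\in\U$, write $x=x^u$, and define the matrix-valued process
\[
P_t=\nabla W^u_t(x_t).
\]
It is measurable and has continuous paths, with $P_T=\nabla\Phi(x_T)$ and
$\sup_t|P_t|\le C\Lambda$.

\begin{lemma}[Adjoint equation]\label{lem:adjoint}
The path $P$ is controlled with derivative $P'_i=-P\nabla\sigma_i(\cdot,x)$, and
\begin{equation}\label{eq:P}
P_t=P_0-\int_0^tP_s\nabla b(s,x_s,u_s)\dd s-\int_0^tP_s\nabla\sigma_j(s,x_s)\dd\mbB^j_s .
\end{equation}
\end{lemma}

\begin{proof}
The path $A_j=\nabla\sigma_j(\cdot,x)$ is controlled with derivative
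$A'_{ij}=\nabla^2\sigma_j(\cdot,x)[\sigma_i(\cdot,x),\,\cdot\,]$, and
$\nabla\sigma_{ij}(\cdot,x)=A'_{ij}+A_jA_i$. Let $[s,t]$ be short and
$J=\nabla\varphi^u_{s,t}(x_s)$, so that $P_s=P_tJ$. Set
$\Gamma=\int_s^t\nabla b(\tau,x_\tau,u_\tau)\dd\tau$. Below, $A$ and $A'$ are evaluated at $s$.
By \eqref{eq:local} and the Lipschitz continuity of $\nabla b$,
\[
J=I+D,\qquad D=\Gamma+A_jB^j_{s,t}+(A'_{ij}+A_jA_i)\bB^{ij}_{s,t}+O(w^\theta).
\]
Since $D=O(w^{1/q})$, the matrix $J$ is invertible and $J^{-1}=I-D+D^2+O(w^\theta)$. The second
identity in \eqref{eq:chen} gives
\[
D^2=A_iA_jB^i_{s,t}B^j_{s,t}+O(w^\theta)=(A_iA_j+A_jA_i)\bB^{ij}_{s,t}+O(w^\theta).
\]
From $P_t=P_sJ^{-1}$ we obtain
\[
P_{s,t}=-P_s\Gamma-P_sA_jB^j_{s,t}+P_s(A_iA_j-A'_{ij})\bB^{ij}_{s,t}+O_\omega(w^\theta).
\]
Thus $P$ is controlled with derivative $-PA_i$. By the Leibniz rule, $-PA_j$ is controlled with
derivative $P(A_iA_j-A'_{ij})$. Finally,
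$P_s\Gamma=\int_s^tP_\tau\nabla b(\tau,x_\tau,u_\tau)\dd\tau+O_\omega(w^{1+1/q})$, so
\eqref{eq:identify} gives \eqref{eq:P}.
\end{proof}

\begin{lemma}[Increment formula]\label{lem:increment}
For $v,\tilde v\in\U$, let $\Delta b_t(y)=b(t,y,v_t)-b(t,y,\tilde v_t)$. Then
\begin{equation}\label{eq:exact}
\Phi(x^v_T)-\Phi(x^{\tilde v}_T)=\int_0^T\nabla W^{\tilde v}_t(x^v_t)\,\Delta b_t(x^v_t)\dd t .
\end{equation}
Consequently, with $\zeta=\mu(v,u)+\mu(\tilde v,u)$,
\begin{equation}\label{eq:linear}
\Big|\Phi(x^v_T)-\Phi(x^{\tilde v}_T)-\int_0^TP_t\,\Delta b_t(x_t)\dd t\Big|
\le C\Lambda^5\zeta^\beta\mu(v,\tilde v).
\end{equation}
\end{lemma}

\begin{proof}
Write $W=W^{\tilde v}$. For a short interval $[s,t]$, let $z=\varphi^v_{s,t}(x^v_s)=x^v_t$ and
$\tilde z=\varphi^{\tilde v}_{s,t}(x^v_s)$. The terms in $B$ and $\bB$ are the same in the two
corresponding Euler steps. Hence \eqref{eq:local} and $x^v_{s,\tau}=O(w^{1/q})$ give
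\[
z-\tilde z=\int_s^t\Delta b_\tau(x^v_\tau)\dd\tau+O(w^\theta)=O(w).
\]
By uniform continuity, the values of $\nabla W_t$ on the segment $[\tilde z,z]$ differ from
$\nabla W_\tau(x^v_\tau)$, $\tau\in[s,t]$, by an amount that tends to zero uniformly as
$t-s\to0$. Therefore, uniformly over short intervals,
\[
W_t(x^v_t)-W_s(x^v_s)=W_t(z)-W_t(\tilde z)
=\int_s^t\nabla W_\tau(x^v_\tau)\Delta b_\tau(x^v_\tau)\dd\tau+o(w).
\]
Sum over a partition of $[0,T]$ and let its mesh tend to zero. The errors add up to
$o(1)w(0,T)$, and the left sides add up to
$W_T(x^v_T)-W_0(x_0)=\Phi(x^v_T)-\Phi(x^{\tilde v}_T)$. This proves \eqref{eq:exact}.

By \eqref{eq:stable}, $|x^v_t-x_t|\le C\Lambda\zeta$. So
$|\Delta b_t(x^v_t)-\Delta b_t(x_t)|\le C\Lambda\zeta$, and \eqref{eq:W} gives
$|\nabla W_t(x^v_t)-P_t|\le C\Lambda^5\zeta^\beta$. Since $\zeta\le2T$, the integrands in
\eqref{eq:exact} and \eqref{eq:linear} differ by at most $C\Lambda^5\zeta^\beta$. Both vanish
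where $v_t=\tilde v_t$, which proves \eqref{eq:linear}.
\end{proof}

\subsection{A multiplier rule}

Once expectations are taken in \eqref{eq:linear}, the remaining argument is deterministic.

\begin{lemma}[Multiplier rule]\label{lem:multiplier}
Let $F=(F_0,\dots,F_r):\U\to\R^{1+r}$, and let $u$ minimize $F_0$ subject to
$F_1=\dots=F_r=0$. Let $K:[0,T]\times U\to\R^{1+r}$ be bounded, measurable in $t$ and continuous
in $a$. Suppose that for all $v,\tilde v\in\U$,
\begin{equation}\label{eq:strict}
\Big|F(v)-F(\tilde v)-\int_0^T\big(K(t,v_t)-K(t,\tilde v_t)\big)\dd t\Big|
\le C\big(\mu(v,u)+\mu(\tilde v,u)\big)^\beta\mu(v,\tilde v).
\end{equation}
Then there is a unit vector $\lambda\in\R^{1+r}$ with $\lambda_0\ge0$ such that
$\lambda^\top K(t,u_t)=\min_{a\in U}\lambda^\top K(t,a)$ for almost every $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:strict}, $F$ is Lipschitz for $\mu$. For small $\varepsilon>0$, the complete space
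$\U_\varepsilon=\{v\in\U:|v_t|\le1/\varepsilon\text{ a.e.}\}$ contains $u$. On this space define
\[
\Psi(v)=\operatorname{dist}(F(v),Q_\varepsilon),
\qquad Q_\varepsilon=(-\infty,F_0(u)-\varepsilon^2]\times\{0\}\subset\R^{1+r}.
\]
Then $\Psi(u)=\varepsilon^2$, and $\Psi>0$ everywhere because $u$ is optimal. Take
$u^\varepsilon$ from Theorem \ref{thm:ekeland}, and let $y$ be the point of $Q_\varepsilon$
nearest to $F(u^\varepsilon)$. The vector
$\lambda^\varepsilon=(F(u^\varepsilon)-y)/\Psi(u^\varepsilon)$ has norm one, and
$\lambda^\varepsilon_0\ge0$. Along a sequence $\varepsilon\to0$, it converges to a unit vector
$\lambda$ with $\lambda_0\ge0$.

Fix $a\in U$ and let $\varepsilon$ be so small that $|a|\le1/\varepsilon$. Given an interval
$I\subseteq[0,T]$ of length $|I|\le\varepsilon$, let $v=a$ on $I$ and $v=u^\varepsilon$ elsewhere.
Set $\Delta=F(v)-F(u^\varepsilon)$, so that $|\Delta|\le C|I|$. Ekeland's inequality and the
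concavity of the square root give
\[
-\varepsilon|I|\le\Psi(v)-\Psi(u^\varepsilon)\le|F(v)-y|-|F(u^\varepsilon)-y|
\le(\lambda^\varepsilon)^\top\Delta+\frac{|\Delta|^2}{2\Psi(u^\varepsilon)} .
\]
Since $\mu(v,u)+\mu(u^\varepsilon,u)\le3\varepsilon$, \eqref{eq:strict} yields
\[
\int_I(\lambda^\varepsilon)^\top\big(K(t,a)-K(t,u^\varepsilon_t)\big)\dd t
\ge-(\varepsilon+C\varepsilon^\beta)|I|-\frac{C|I|^2}{\Psi(u^\varepsilon)} .
\]
Now cut an arbitrary interval $I$ into $k$ equal pieces, add the inequalities for the pieces, and
let $k\to\infty$. The inequality then holds for every $I$, without its last term. Next let
$\varepsilon\to0$ along the chosen sequence. As $K$ is bounded and $\mu(u^\varepsilon,u)\to0$,
\[
\int_I\lambda^\top\big(K(t,a)-K(t,u_t)\big)\dd t\ge0\qquad\text{for every interval $I$.}
\]
The integrand is thus nonnegative almost everywhere. One null set serves for all $a$ in a
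countable dense subset of $U$, and hence for all $a\in U$ by continuity.
\end{proof}

\subsection{Proof of the Pontryagin Maximum Principle}

\begin{assumption}[Hypotheses of Theorem \ref{thm:pmp}]\label{as:pmp}
Let $T>0$ and $U\subseteq\R^m$.
\begin{itemize}
\item The signal $\mbB$ satisfies Assumption \ref{as:noise}. For example, it is one of the
Gaussian lifts of Theorem \ref{thm:gauss}.
\item The coefficients $b,\sigma$ satisfy Assumption \ref{as:coeff}, and
$f:[0,T]\times\R^n\times U\to\R$ satisfies the same conditions as $b$.
\item The maps $g:\R^n\to\R$ and $h:\R^n\to\R^r$ are $C^1$ with bounded Lipschitz derivatives.
\item The initial state satisfies $x_0\in L^1(\Omega,\R^n)$. It need not be independent of $\mbB$.
\end{itemize}
\end{assumption}

\begin{proof}[Proof of Theorem \ref{thm:pmp}]
\textbf{Preliminary step -- Augmented state.}
Add the running cost as a last coordinate:
\[
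\tilde x=(x,x^0),\qquad
\tilde b=\begin{bmatrix}b\\f\end{bmatrix},\qquad
\tilde\sigma=\begin{bmatrix}\sigma\\0\end{bmatrix},\qquad
\tilde x_0=(x_0,0),\qquad
\Phi(\tilde x)=\big(x^0+g(x),\,h(x)\big).
\]
Sections \ref{sec:rde} and \ref{sec:increment} apply to this system in $\R^{n+1}$. Let $P$ be the
process associated with the optimal control $u$, and set
\[
F(v)=\E[\Phi(\tilde x^v_T)],\qquad K(t,a)=\E[P_t\,\tilde b(t,\tilde x_t,a)] .
\]
By Corollary \ref{cor:solution}, $F$ is well defined. Its component $F_0$ is the cost in
\eqref{OCP}, and $F_1,\dots,F_r$ are the constraints.

\textbf{Step 1) -- Multipliers.}
Since $|P_t|\le C\Lambda$, the map $K$ is bounded. It is measurable in $t$ by Fubini's theorem,
and continuous in $a$ by dominated convergence. Taking expectations in \eqref{eq:linear} gives
\eqref{eq:strict}, with a constant proportional to $\E[\Lambda^5]<\infty$. Take $\lambda$ from
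Lemma \ref{lem:multiplier}. Set $\fp=-\lambda/\lambda_0$ if $\lambda_0>0$, and $\fp=-\lambda$
otherwise. Then $\fp\ne0$ and $\fp_0\in\{-1,0\}$, and $u_t$ maximizes $\fp^\top K(t,\cdot)$ over
$U$ for almost every $t$.

\textbf{Step 2) -- Adjoint equation and transversality condition.}
The coefficients do not depend on $x^0$, so the Euler maps, and hence the flow, commute with
translations of $x^0$. The last column of $P_t$ is therefore
$\partial\Phi/\partial x^0=(1,0,\dots,0)^\top$, and we can define $p_t\in\R^n$ by
\[
\fp^\top P_t=(p_t^\top,\ \fp_0).
\]
As $\sup_t|p_t|\le C|\fp|\Lambda$, we have $p\in L^\ell(\Omega,C([0,T],\R^n))$ for every
$\ell<\infty$. Multiplying \eqref{eq:P} on the left by $\fp^\top$ and keeping the first $n$
columns gives \eqref{eq:adjoint}. In the same way, $P_T=\nabla\Phi(\tilde x_T)$ gives
\eqref{eq:transversality}.

\textbf{Step 3) -- Maximality condition.}
By the definition of $p$,
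\[
\fp^\top K(t,a)=\E\big[p_t^\top b(t,x_t,a)+\fp_0f(t,x_t,a)\big]=\E[H(t,x_t,a,p_t,\fp_0)],
\]
so \eqref{eq:maximality} is the conclusion of Step 1.
\end{proof}

\section{Conclusion and outlook}

The rough stochastic PMP follows from a $C^1$ bound on the Euler scheme, an exact increment
formula and Ekeland's principle. Probability enters only through the moments of the single
random variable $\Lambda$, which is why Gaussianity can be replaced by Assumption \ref{as:noise}.

Two restrictions of \cite{Lew} remain. The coefficients are bounded, which makes the threshold
$\delta$ in Lemma \ref{lem:many} independent of the state. The diffusion does not depend on the
control, which gives \eqref{eq:euler-control} and the cancellation in Lemma \ref{lem:increment}.
Removing either restriction would require further arguments.

\end{document}
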